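\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Averaging and selection in the consensus of two populations\\ with long delay and small initial spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the consensus value of a nonlinear Hegselmann-Krause type model in which two populations communicate through their leaders with a time delay $\tau$. The numbers of agents and the shape of the initial histories are fixed. The amplitude $\delta$ of the histories tends to zero and $\tau$ tends to infinity, at arbitrary relative speed. The influence functions are positive and locally Lipschitz, and an explicit lag function built from them is assumed differentiable. If $\delta\tau$ has a finite limit, we prove that the consensus value is, to leading order, an explicit Gibbs average of the initial history. If $\delta\tau\to\infty$ and the Gibbs potential has a unique minimum point, at which the history is continuous, averaging turns into selection: to leading order, everybody adopts the mean opinion that the leaders of one population held at a single past instant. In dimension at least two, when the lag has nonzero gradient, linearization can therefore fail at leading order, and a population of two agents can prevail over one of any given size.
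\end{abstract}

\section{Introduction}

Models of interacting agents are used throughout the natural and social sciences to explain how agreement arises from individual exchanges. Among the best known is the opinion formation model of Hegselmann and Krause \cite{HK}. Its versions with transmission delays are by now known to reach consensus for delays of any size, as long as the influence functions are positive. See \cite{Has,CoP} for all-to-all interaction, \cite{CCP} for networks with communication failures and \cite{ChCP} for leaders and followers. Additional reaction delays are treated in \cite{CHP}.

Much less is known about the opinion on which the agents agree. For linear systems, a conserved quantity identifies it as a weighted mean of the initial histories \cite{Atay13,Atay16,NBR}. With state-dependent weights no such quantity is available in general, and the convergence proofs locate the limit in the convex hull of the data without identifying it. The question is especially natural in the model of Cicolani and Pignotti \cite{CP}, where two populations interact only through their leaders. These authors prove consensus, explore numerically which population prevails, and point to quantitative results and control strategies as the next goal. Here we address the question of who prevails when the delay is long.

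Let $N,M\ge2$, $1\le k<N$ and $1\le h<M$. The opinions of the two populations are $x_1,\dots,x_N\in\RR^d$ and $y_1,\dots,y_M\in\RR^d$, and the leaders are $x_1,\dots,x_k$ and $y_1,\dots,y_h$. With the notation $x_j^\tau(t)=x_j(t-\tau)$, $y_j^\tau(t)=y_j(t-\tau)$, the model of \cite{CP} reads, for $t>0$,
\begin{equation}\label{model}
\begin{aligned}
\dot x_i&=\frac1{N+h-1}\Big[\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i)+\sum_{j=1}^h\phi(x_i,y_j^\tau)(y_j^\tau-x_i)\Big],&& i\le k,\\
\dot x_i&=\frac1{N-1}\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i),&& i>k,\\
\dot y_i&=\frac1{M+k-1}\Big[\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i)+\sum_{j=1}^k\phi^*(y_i,x_j^\tau)(x_j^\tau-y_i)\Big],&& i\le h,\\
\dot y_i&=\frac1{M-1}\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i),&& i>h.
\end{aligned}
\end{equation}
The functions $\psi,\psi^*,\phi,\phi^*:\RR^d\times\RR^d\to\RR$ are positive and locally Lipschitz. No symmetry or monotonicity is required. For local well-posedness we refer to \cite{Hale}. Define the \emph{lag} $c:=c_X+c_Y$ by
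\begin{equation}\label{lag}
c_X(z):=\frac{N(N-1)+kh}{kh\,\phi(z,z)},\qquad c_Y(z):=\frac{M(M-1)+kh}{kh\,\phi^*(z,z)}.
\end{equation}
We work near a reference opinion, which after a translation is the origin. We assume that $c$ is differentiable there, and we put $g:=\nabla c(0)$ and
\begin{equation}\label{sigma}
\sigma^2:=c_X^2+c_Y^2+\frac{2(N-k)(N-1)^2}{k^2h\,\phi\,\psi}+\frac{2(M-h)(M-1)^2}{h^2k\,\phi^*\psi^*},
\end{equation}
with all functions evaluated at the origin.

Fix continuous functions $X_1,\dots,X_k,Y_1,\dots,Y_h$ from $[-1,0]$ to the closed unit ball of $\RR^d$. For $\delta>0$, the initial conditions are
\begin{equation}\label{init}
\begin{cases}
x_i(t)=\delta X_i(t/\tau),\quad y_j(t)=\delta Y_j(t/\tau),& i\le k,\ j\le h,\ t\in[-\tau,0],\\
|x_i(0)|\le\delta,\quad |y_j(0)|\le\delta,& i>k,\ j>h.
\end{cases}
\end{equation}

\begin{Definition}
The \emph{consensus value} $x_\infty$ is the common limit of all $x_i(t)$ and $y_j(t)$ as $t\to\infty$. The \emph{history profile} is the $2$-periodic function $u$ given by
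$$u(\theta):=\frac1k\sum_{i=1}^kX_i(\theta)\ \text{ on }(-1,0),\qquad u(\theta):=\frac1h\sum_{j=1}^hY_j(\theta-1)\ \text{ on }(0,1).$$
We write $u[\theta]$ for the closed segment joining its one-sided limits at $\theta$, and $\bar u$ for its mean. The \emph{potential} $V$ and the \emph{Gibbs average} $G$ are
\begin{equation}\label{gibbs}
V(\theta):=\int_0^\theta\langle g,u(\xi)-\bar u\rangle\,d\xi,\qquad
G(\lambda):=\frac{\int_{-1}^1u(\theta)\,e^{-\lambda V(\theta)/\sigma^2}\,d\theta}{\int_{-1}^1e^{-\lambda V(\theta)/\sigma^2}\,d\theta}.
\end{equation}
\end{Definition}

Let $\delta\to0$ and $\tau\to\infty$, with $N,M,k,h$, the influence functions and the $X_i,Y_j$ fixed. The linearized system predicts $x_\infty/\delta\to\bar u$. Our main result, Theorem \ref{main}, shows instead that
$$x_\infty/\delta\to G(\lambda)\qquad\text{if }\delta\tau\to\lambda<\infty.$$
It also shows that, if $V$ has a unique minimum point $\theta^*$ modulo $2$ and $u$ is continuous there, then
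$$x_\infty/\delta\to u(\theta^*)\qquad\text{if }\delta\tau\to\infty.$$
The second statement puts no upper bound on $\tau$ in terms of $\delta$. It therefore describes, up to an error $o(\delta)$, data of a fixed small amplitude and arbitrarily long delays. Although every agent keeps averaging the opinions it hears, the outcome is one of the opinions in the history profile. To our knowledge, neither the Gibbs formula nor this selection effect has been established before for a delayed consensus model.

The mechanism is as follows. An opinion $z$ travels from one population to the other and back in a mean time $2\tau+c(z)$, with variance about $\sigma^2$. We regard one round trip as a circle and the number of trips as a time, as is customary for long delays \cite{GP}. The component of the opinion along $g$ then formally solves the viscous Burgers equation, and it transports the other components. The transformation of Hopf and Cole \cite{Hopf,Cole} solves this formal system and leads to \eqref{gibbs}. The point $\theta^*$ is the foot of the characteristic that is never absorbed by a shock, called a divide in \cite[Chapter XI]{Daf}. For the Burgers equation itself, backward random trajectories and passive scalars are studied in \cite{ED}, building on \cite{CI}. The duality between consensus systems and Markov processes is classical; see \cite{Atay16}.

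Our task is to prove that \eqref{model} follows this picture, although in general it neither preserves order nor has an evident conservation law. The main difficulty occurs for very large $\tau$. The accumulated error in the position of a shock may then be much larger than the width of the shock, and an opinion could conceivably survive inside the unresolved zone and decide the consensus. Lemmas \ref{oleinik}--\ref{noshock} are used to exclude this.

The paper has three more sections. Section \ref{Prel} constructs a backward Markov chain and contains all the estimates. Section \ref{cons} states and proves the theorem on the consensus value. Section \ref{appl} treats distance-dependent influence, for which the linear prediction does hold for small data uniformly in $\tau$, and then shows how a small population can impose its opinion when $g\ne0$ and $d\ge2$.

\section{Preliminaries}\label{Prel}

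In this section and the next, $(\delta,\tau)$ runs along a sequence such that
\begin{equation}\label{regime}
\delta\to0,\qquad\tau\to\infty,\qquad\delta\tau\to\lambda\in[0,\infty].
\end{equation}
We suppress its index, and all statements refer to sufficiently late members. The letters $C,\gamma$ denote positive constants that do not depend on the member. Terms $o(\cdot)$ are uniform in the agents and times concerned. We set
$$L:=2\tau+c(0),\qquad\ell:=L/2,\qquad\eps:=\max\{\delta,1/\tau\},\qquad m:=\lceil\eps^{-1/2}\rceil,\qquad t_*:=mL.$$

Denote the $N+M$ opinions by $z_a$ and write \eqref{model} as
$$\dot z_a(t)=\sum_{b\ne a}q_{ab}(t)\big(z_b(t-\tau_{ab})-z_a(t)\big),$$
where $\tau_{ab}=0$ within a population and $\tau_{ab}=\tau$ otherwise. Given the solution, define the \emph{backward process} on pairs $(a,t)$. Its clock $t$ decreases at unit speed, it jumps from $(a,t)$ to $(b,t-\tau_{ab})$ at rate $q_{ab}(t)$, and it stops as soon as $t\le0$.

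The convergence statement in the next lemma goes back to \cite{CP}. The lemma holds for all continuous initial data bounded by $\delta$.

\begin{Lemma}\label{hull}
The value $z_a(t)$ along the backward process is a martingale. The solution is global and $|z_a(t)|\le\delta$. The consensus value exists and, for every $T\ge\tau$, it belongs to the convex hull $\mathcal C(T)$ of the opinions held during $[T-\tau,T]$.
\end{Lemma}

\begin{proof}
The equation says that the generator of the process annihilates $(a,t)\mapsto z_a(t)$. Thus every opinion is an average of initial opinions, which gives the bound and global existence. Stopping when the clock first is at most $T$, we see that all later opinions lie in $\mathcal C(T)$. The nonzero rates lie between two positive constants. Hence, from any $(a,t)$ with $t\in[T+\tau+1,T+2\tau+1]$, the process is at the agent $x_1$ at time $T$ with a probability bounded below independently of $T$. So the diameter of $\mathcal C(T)$ decays geometrically.
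\end{proof}

The \emph{holding time} is the amount by which the clock has run, not counting its jumps. By the bounds on the rates, the holding time until the next delayed jump has an exponential tail, uniformly in the current position and in $\delta,\tau$. A \emph{loop} starts at a leader of the first population and ends with the second delayed jump, again at such a leader.

\begin{Lemma}\label{free}
Freeze the rates at the values they take when all opinions equal $z$, and do not stop the process. Then the holding time of a loop has a density and has mean $c(z)$. The final leader is uniformly distributed and independent of the holding time. For $z=0$, the variance of the holding time is $\sigma^2$.
\end{Lemma}

\begin{proof}
From a leader of the first population, the process leaves the population at rate $r_1=h\phi/(N+h-1)$ and goes to the non-leaders at rate $r_2=(N-k)\psi/(N+h-1)$. From there it returns at rate $r_3=k\psi/(N-1)$. The total time $T$ spent at leaders is exponential with rate $r_1$. Given $T$, there is a Poisson number of excursions, with mean $r_2T$, and each is exponential with rate $r_3$. The holding time in the first population therefore has mean $(1+r_2/r_3)/r_1=c_X$ and variance $c_X^2+2r_2/(r_1r_3^2)$. The second population adds an independent contribution of the same form. The last jump goes to each of the $k$ leaders at the same rate.
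\end{proof}

We now observe the process once per loop. A \emph{state} is a pair $p=(i,t)$ with $i\le k$ and $t>0$, and we put $Z(p):=x_i(t)/\delta$. The state is \emph{regular} if $t>t_*$. For $t>3\tau$, one step of the \emph{chain} leads from $p$ to
$$p'=(i',\,t-2\tau-S),$$
where $S$ is the holding time of the loop and $i'$ is its final leader. If the holding time reaches $\tau$, we truncate and put $S=\tau$, $i'=1$. The martingale property, the exponential tails and the Markov property at holding time $r$ give
\begin{equation}\label{basic}
\EE Z(p')=Z(p)+O(e^{-\gamma\tau}),\qquad\EE e^{\gamma S}\le C,\qquad\EE(S-r)_+\le C\,\PP(S>r)\quad(r\ge0).
\end{equation}

The \emph{free chain} has the independent steps of Lemma \ref{free} with $z=0$; call its rates $q^0_{ab}$. We use two standard facts about it.

First, $q_{ab}(t)=q^0_{ab}(1+O(\delta))$. By the Girsanov formula for jump processes (see \cite[Appendix 1]{KL}), relative entropy accumulates at the rate $\sum_b(q_{ab}\log(q_{ab}/q_{ab}^0)-q_{ab}+q_{ab}^0)=O(\delta^2)$ per unit of holding time. The same is true with $q$ and $q^0$ exchanged. Therefore:
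\begin{itemize}
\item[(F1)] The laws of $n$ steps of the chain and of the truncated free chain have relative entropy at most $Cn\delta^2$ with respect to each other. Truncation affects $n$ free steps with probability at most $Cne^{-\gamma\tau}$.
\end{itemize}
In particular, by Pinsker's inequality, the chain and the free chain can be coupled to agree for $m$ steps, as long as they are defined, with probability $1-o(1)$.

Second, we have Prokhorov's local limit theorem \cite{Pro}:
\begin{itemize}
\item[(F2)] Standardized sums of independent identically distributed variables with a density and finite variance converge to the Gaussian law in total variation.
\end{itemize}

\begin{Lemma}\label{window}
For $p=(i,t)$ with $t_*-3\tau<t\le t_*$, the point $Z(p)$ is within $o(1)$ of
$$\conv\{u(\theta):\ \theta\notin\ZZ,\ |\theta-t/\ell|\le o(1)\}.$$
\end{Lemma}

\begin{proof}
Consider first a state with $j\tau+m^{1/4}\le t<(j+1)\tau$, where $j\in\{0,1,2,3\}$. With probability $1-o(1)$, the backward process makes $j+1$ delayed jumps within holding time $m^{1/4}$. It then stops at the time $t-(j+1)\tau+o(\tau)$. It stops at a leader of the second population if $j$ is even and of the first if $j$ is odd. Given the time of the last jump, this leader is uniformly distributed up to $O(\delta)$. By uniform continuity of the histories,
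\begin{equation}\label{early}
Z(p)=u(t/\tau)+o(1).
\end{equation}
Now let $t$ be as in the statement, and choose $n$ with $t-nL\in[3\tau/2,3\tau/2+L)$. Then $m-C\le n\le m$. We couple $n$ steps with the free chain. With probability $1-o(1)$ all these steps are defined and they end at a time $t-nL+o(\tau)$. By the central limit theorem, this time is within $m^{1/4}$ of $\tau\ZZ$ only with probability $o(1)$. Since $(t-nL)/\tau=t/\ell-2n+o(1)$, the claim follows from \eqref{basic} and \eqref{early}.
\end{proof}

\begin{Lemma}\label{slow}
For states $p_1,p_2$ with times $t_1,t_2\ge t_*/2$,
\begin{equation}\label{grad}
|Z(p_1)-Z(p_2)|\le o(1)\,(1+|t_1-t_2|).
\end{equation}
Moreover, if $p=(i,t)$ is regular and $0\le r\le\tau$, then all the opinions $x_j(t-r)$, $y_j(t-\tau-r)$ and $x_j(t-2\tau-r)$ are equal to $\delta Z(p)+o(\delta)(1+r)$.
\end{Lemma}

\begin{proof}
It suffices to prove \eqref{grad} for $|t_1-t_2|\le1$. Make $\lfloor m/4\rfloor$ steps from each state. By (F1) and (F2), the two final laws are $o(1)$ apart in total variation, and \eqref{basic} gives \eqref{grad}.

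For the second claim, start the backward process from one of the listed opinions. Run it until it has made two, one or no delayed jumps, respectively, and is at a leader of the first population. Its clock then shows $t-2\tau-r-S'$, where $S'$ has an exponential tail. The event $S'\ge\tau$ contributes $o(\delta)$. By \eqref{grad}, the opinion equals $x_1(t-2\tau)+o(\delta)(1+r)$. This applies in particular to $x_i(t)=\delta Z(p)$.
\end{proof}

Let us introduce the scales of the problem:
\begin{equation}\label{scales}
\rho:=\frac\eps\ell,\qquad\nu:=\frac{\sigma^2}{\eps\ell}\le\sigma^2,\qquad\text{so that}\qquad\rho\nu=\frac{\sigma^2}{\ell^2},\qquad\frac\rho\nu=\frac{\eps^2}{\sigma^2}.
\end{equation}
A state has a \emph{slow time} $s$ and a \emph{drift} $v$, defined by
$$s:=\rho\,\frac{t-t_*+3\tau}L,\qquad v:=-\frac\delta\eps\langle g,Z\rangle.$$
A \emph{phase} of the state is any real number $\theta\equiv t/\ell$ modulo $2$. Once a phase has been chosen for the initial state, we let it change in each step by $\Delta\theta:=(c(0)-S)/\ell$. This is consistent, because
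\begin{equation}\label{increments}
\Delta t=-L+\ell\,\Delta\theta,\qquad\Delta s=-\rho\,(1-\Delta\theta/2)\in[-3\rho/2,-\rho/2].
\end{equation}
Along \eqref{regime} we have $\delta/\eps\to\mu:=\min\{\lambda,1\}$ and $\nu\to\nu_\infty:=\sigma^2/\max\{\lambda,1\}$.

\begin{Lemma}\label{moments}
One step from a regular state satisfies
\begin{equation}\label{mom}
\EE\Delta Z=o(\rho),\qquad\EE\Delta\theta=\rho\,(v+o(1)),\qquad\EE(\Delta\theta)^2=\rho\nu\,(1+o(1)),\qquad\EE e^{\gamma\ell|\Delta\theta|}\le C.
\end{equation}
\end{Lemma}

\begin{proof}
The first and last claims follow from \eqref{basic}, since $\rho\ge1/(\tau\ell)$. By (F1) and the exponential moment, $\EE(S-c(0))^2=\sigma^2+o(1)$, which is the third claim.

By Lemma \ref{slow} and the Lipschitz assumption, the rates at holding time $r\le\tau$ differ by $o(\delta)(1+r)$ from the rates frozen at $z=\delta Z(p)$. Couple the two processes so that they separate at a rate $o(\delta)(1+r)$. They separate before the end of the loop with probability $o(\delta)$. After a separation, each completes its loop in a holding time of bounded mean. Lemma \ref{free} then gives
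$$\EE S=c(\delta Z(p))+o(\delta)+O(e^{-\gamma\tau})=c(0)-\eps v+o(\eps),$$
which is the second claim.
\end{proof}

We next prepare the comparison functions. For a bounded $2$-periodic function $w$ with primitive $W$, and for $s>0$, consider the probability measure on $\RR$
\begin{equation}\label{Gamma}
\Gamma^{w,\nu}_{\theta,s}(d\xi)\ \propto\ \exp\Big[\frac1\nu\Big(W(\xi)-\frac{(\xi-\theta)^2}{2s}\Big)\Big]d\xi.
\end{equation}
Call a smooth function $f:\RR\to\RR$ \emph{admissible} if $\inf f'>0$ and each of $f',f'',\dots$ is bounded.

\begin{Lemma}\label{colehopf}
Let $w$ be smooth and $2$-periodic, let $f$ be admissible and let $A>0$. Put $U(\theta,s):=\int w\,d\Gamma^{w,\nu}_{\theta,s}$ and $F(\theta,s):=\int f\,d\Gamma^{w,\nu}_{\theta,s}$. Then $F(\cdot,0+)=f$,
\begin{equation}\label{pde}
F_s=UF_\theta+\frac\nu2F_{\theta\theta},\qquad\int\xi\,d\Gamma^{w,\nu}_{\theta,s}=\theta+sU,
\end{equation}
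and, uniformly for $0<s\le A$ and $0<\nu\le\sigma^2$,
\begin{equation}\label{deriv}
\frac1C\le F_\theta\le\frac C\nu,\qquad|\partial_\theta^i\partial_s^jF|\le C\nu^{1-i-j}F_\theta\quad(1\le i+j\le3).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\Phi$ solve $\Phi_s=\frac\nu2\Phi_{\theta\theta}$ with datum $e^{W/\nu}$. Then $U=\nu\Phi_\theta/\Phi$, and $F\Phi$ solves the same heat equation with datum $fe^{W/\nu}$. This gives the equation for $F$, and $U$ satisfies it too. The second identity in \eqref{pde} is an integration by parts.

Below, expectations refer to \eqref{Gamma}. We have $F_\theta=\Cov(f(\xi),\xi)/(\nu s)$, which lies between two positive multiples of $\Var\xi/(\nu s)=1+sU_\theta$. Write the density as $e^{-Q}$. Then
$$1=\big(\EE[(\xi-\EE\xi)Q']\big)^2\le\Var\xi\cdot\EE(Q')^2=\Var\xi\cdot\EE Q''\le\frac{\Var\xi}{\nu s}\,(1+A\|w'\|_\infty).$$
Consequently,
\begin{equation}\label{var}
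1+\nu^{-1}\Var\xi\le CF_\theta.
\end{equation}
Let $\xi_1,\xi_2,\dots$ be independent samples. Translating the integration variables by $\theta$, we find, for a function $\Psi(\xi_1,\dots,\xi_n)$,
\begin{equation}\label{replica}
\partial_\theta\EE\Psi=\EE\Big[\sum_{i=1}^n\partial_i\Psi+\frac\Psi\nu\Big(\sum_{i=1}^nw(\xi_i)-n\,w(\xi_{n+1})\Big)\Big].
\end{equation}
Iteration gives $|\partial_\theta^iU|\le C\nu^{-i}$ for each $i$, and hence $F_\theta\le C/\nu$. Formula \eqref{replica} also gives $F_\theta=\EE\Psi_1$, where
$$\Psi_1=f'(\xi_1)+\frac1{2\nu}\big(f(\xi_1)-f(\xi_2)\big)\big(w(\xi_1)-w(\xi_2)\big).$$
Each function $(\partial_1+\partial_2)^i\Psi_1$ is bounded by $C(1+|\xi_1-\xi_2|^2/\nu)$. Iterating \eqref{replica} and using \eqref{var}, we get $|\partial_\theta^{i+1}F|\le C\nu^{-i}F_\theta$ for each $i$. The bounds on the derivatives in $s$ follow from the equations for $F$ and $U$.
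\end{proof}

Put $w_0:=-\mu\langle g,u\rangle$, with primitive $W_0(\xi):=-\mu V(\xi)-\mu\langle g,\bar u\rangle\xi$. Let $\xi_-(\theta,s)$ and $\xi_+(\theta,s)$ be the smallest and the largest maximum point of $W_0(\xi)-(\xi-\theta)^2/(2s)$. We recall two elementary facts from \cite{Hopf}. The functions $\xi_+$ and $-\xi_-$ are upper semicontinuous, and
\begin{equation}\label{order}
\xi_+(\theta_1,s)\le\xi_-(\theta_2,s)\qquad\text{for }\theta_1<\theta_2.
\end{equation}
The next lemma is proved by a barrier argument, in the spirit of the convergence proofs for monotone schemes \cite{BS}.

\begin{Lemma}\label{outer}
Consider states $p$ whose phases and slow times converge to $(\bar\theta,\bar s)$, with $\bar s>0$.
\begin{itemize}
\item[(i)] If $\lambda<\infty$, then $Z(p)\to\int u\,d\Gamma^{w_0,\nu_\infty}_{\bar\theta,\bar s}$.
\item[(ii)] If $\lambda=\infty$, put $\xi_\pm=\xi_\pm(\bar\theta,\bar s)$. Then every limit point of $Z(p)$ lies in $\conv\bigcup_{\xi_-\le\xi\le\xi_+}u[\xi]$, and every limit point of $v(p)$ lies in $[(\xi_--\bar\theta)/\bar s,\,(\xi_+-\bar\theta)/\bar s]$.
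\end{itemize}
\end{Lemma}

\begin{proof}
Fix $A>\bar s$ and a smooth $2$-periodic $w$ with $\inf(w-w_0)>0$. Fix $s_*\in(0,1]$ with $s_*\|w'\|_\infty\le1/2$, fix $\alpha_0>0$, and put $\alpha(s):=\alpha_0e^{2s/s_*}$. For the functions of Lemma \ref{colehopf}, write $\hat F(\theta,s):=F(\theta+\alpha(s),s)$, and similarly $\hat U$. We only consider states with $0<s\le A$.

\emph{Step 1: one step of the chain.} The bounds \eqref{deriv} hold for $\hat F$ as well. They imply that $\log\hat F_\theta$ is Lipschitz with constant $C/\nu$. Expand $\hat F(\theta+\Delta\theta,s+\Delta s)$ to second order at a regular state. By \eqref{scales}--\eqref{mom}, the terms in $\Delta\theta\Delta s$ and $(\Delta s)^2$ and the remainder have expectation at most
$$C\hat F_\theta\Big(\frac\rho{\nu\ell}+\frac{\rho^2}\nu+\frac1{\nu^2\ell^3}\Big)\le C\eps\rho\,\hat F_\theta$$
in absolute value. Here the factor $e^{C|\Delta\theta|/\nu}$ in the remainder is controlled by the exponential moment, because $1/\nu=o(\ell)$. Using \eqref{pde}, we obtain
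\begin{equation}\label{taylor}
\EE\Delta\hat F=\rho\hat F_\theta\,\big[v-\hat U-\alpha'(s)+o(1)\big].
\end{equation}
Directly from \eqref{increments} and \eqref{mom}, we also have
\begin{equation}\label{straight}
\EE\Delta\big(\theta+(s+s_*)v\big)=o(\rho),
\end{equation}
and the same holds with $0$ in place of $s_*$.

\emph{Step 2: a bound on the drift.} The function $f^0(\xi)=\xi+s_*w(\xi)$ is admissible, and by \eqref{pde} it gives $F^0=\theta+(s+s_*)U$. We claim that
$$e:=\theta+(s+s_*)v-\hat F^0=(s+s_*)(v-\hat U)-\alpha\le0.$$
For $t_*-3\tau<t\le t_*$ we have $s=O(\rho)$, so that $\hat F^0\ge F^0=f^0(\theta)+O(\rho/\nu)$. The claim there follows from Lemma \ref{window} and $\inf(w-w_0)>0$. Each step lowers $t$ by at least $2\tau$, so we may argue by induction and assume $e\le0$ at the next state. Then \eqref{taylor}, \eqref{straight} and $\hat F^0_\theta\ge1/C$ give
$$e\le\rho\hat F^0_\theta\Big[\frac{e+\alpha}{s+s_*}-\frac{2\alpha}{s_*}+o(1)\Big]\le\frac{\rho\hat F^0_\theta}{s+s_*}\,e.$$
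The last coefficient is $O(\rho/\nu)=o(1)$. Hence $e\le0$.

\emph{Step 3: the exit phase.} Run the chain from $p$ until $t\le t_*$, and let $\Theta$ be its phase at that moment. This takes at most $C/\rho$ steps, so $\EE(\Theta-\theta)^2\le C$ by \eqref{mom}. Step 2 gives $v-\hat U\le\alpha/s_*$. By \eqref{taylor}, $\hat F$ is therefore a supermartingale for each admissible $f$. At the exit, $\hat F\ge f(\Theta)-o(1)$. Thus
\begin{equation}\label{upper}
\EE f(\Theta)\le\int f\,d\Gamma^{w,\nu}_{\theta+\alpha(s),s}+o(1).
\end{equation}
The same argument with $\sup(w-w_0)<0$, and with $-\alpha$ in place of $\alpha$, gives the reverse inequality.

\emph{Step 4: passage to the limit.} In these inequalities we first pass to the limit along \eqref{regime}. We then let $\alpha_0\to0$, and finally let $w\to w_0$ boundedly and almost everywhere. Note also that, by \eqref{mom}, $Z(p)$ is the expectation of $Z$ at the exit, up to $o(1)$.

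If $\lambda<\infty$, we obtain $\EE f(\Theta)\to\int f\,d\Gamma^{w_0,\nu_\infty}_{\bar\theta,\bar s}$. Every test function is a difference of two admissible functions, so $\Theta$ converges in law to this measure. The measure does not charge $\ZZ$, and (i) follows from Lemma \ref{window}.

If $\lambda=\infty$, then $\nu\to0$ and \eqref{Gamma} concentrates near the maximum points of its exponent. Limits of maximum points are maximum points, so
$$f(\xi_-)\le\liminf\EE f(\Theta)\le\limsup\EE f(\Theta)\le f(\xi_+).$$
By adding a small multiple of $\xi$, we extend this to all nondecreasing smooth $f$ with bounded derivatives. Hence $\dist(\Theta,[\xi_-,\xi_+])\to0$ in probability, and in mean by the second moment bound. Lemma \ref{window} gives the claim on $Z(p)$. The claim on $v(p)$ follows because \eqref{straight} yields $\theta+sv(p)=\EE\Theta+o(1)$.
\end{proof}

At a shock, that is, where $\xi_-<\xi_+$, part (ii) says little about $Z(p)$. The remaining lemmas serve to show that the chain does not stay on a shock. For the rest of this section $\lambda=\infty$, so that $\eps=\delta$, $\nu\to0$ and $\ell\nu=\sigma^2/\delta$. We begin with an analogue of Oleinik's one-sided inequality (see \cite{Daf}).

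\begin{Lemma}\label{oleinik}
If $p_1,p_2$ have times $t_1\le t_2$ and slow times at least $2$, then
$$v(p_2)\ge v(p_1)-\frac{t_2-t_1}\ell-o(1).$$
\end{Lemma}

\begin{proof}
Run two independent chains from $p_1$ and $p_2$ for $J=\lceil1/\rho\rceil$ steps. By \eqref{increments} they remain regular. After $j$ steps, let $\ell R_j$ be the time of the second chain minus the time of the first, and let $D_j$ be the corresponding difference of drifts. By \eqref{mom}, the process $R_j+(J-j)\rho D_j$ is a martingale up to $o(\rho)$ per step. Stop it at the first $j$ with $R_j<0$, which we call a crossing, or else at $J$.

If there is no crossing, the final value is nonnegative. At a crossing it is at least $-o(1)(1+\ell|R_j|)$, by \eqref{grad}. If $S_1,S_2$ are the holding times of step $j$, a crossing at that step means $S_2>\ell R_{j-1}+S_1\ge0$, and $\ell|R_j|$ is the excess. Condition on the past and on $S_1$, apply the last bound in \eqref{basic}, and sum over $j$. This gives $\EE[\ell|R_j|;\text{crossing}]\le C$. Therefore $R_0+J\rho D_0\ge-o(1)$, and $J\rho\to1$.
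\end{proof}

For $\kappa\in(0,1]$, call a state $p$ with time $t$ \emph{$\kappa$-steep} if some state $\tilde p$, with time $\tilde t$, satisfies
$$|\tilde t-t|\le7\ell\nu/\kappa,\qquad|v(\tilde p)-v(p)|\ge\kappa/4.$$

\begin{Lemma}\label{steep}
Let $n=\lceil\delta^{-2}\rceil$, so that $n\rho\to0$. For each $\kappa$ there is $\beta>0$ with the following property. If $p$ is $\kappa$-steep and has slow time at least $2$, the state $p^{(n)}$ reached after $n$ steps satisfies $\EE|v(p^{(n)})-v(p)|^2\ge\beta$.
\end{Lemma}

\begin{proof}
Otherwise, along a subsequence, there are steep states $p$ for which $v(p^{(n)})-v(p)\to0$ in probability. Recall that two sequences of laws are mutually contiguous if a sequence of events has probability tending to zero under one of them exactly when it does under the other. Bounded relative entropy in both directions implies this.

By (F1), and since $n\le\tau^2+1$, the laws of $p^{(n)}$ and $\tilde p^{(n)}$ are mutually contiguous with their free counterparts. By (F2), the latter are within $o(1)$ in total variation of a uniform label times a Gaussian of variance $n\sigma^2$. The means of these two Gaussians differ by $|\tilde t-t|=O(\sqrt n)$. So the laws of $p^{(n)}$ and $\tilde p^{(n)}$ are mutually contiguous, and $v(\tilde p^{(n)})-v(p)\to0$ in probability. By \eqref{mom},
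$$v(\tilde p)=\EE v(\tilde p^{(n)})+o(1)=v(p)+o(1),$$
which is a contradiction.
\end{proof}

The last lemma is deterministic. It says that a nearly straight trajectory without steep states cannot end on a large shock.

\begin{Lemma}\label{noshock}
Let $\kappa\in(0,1]$, $\eta:=\kappa/100$ and $\bar v\in\RR$. For each member of the sequence, let $p_J,p_{J-1},\dots,p_0$ be a trajectory of the chain, numbered in order of increasing time, with phases $\theta_j$ and with $\liminf\rho J>0$. Assume that the slow time of $p_0$ tends to $\bar s\ge3$, that no $p_j$ is $\kappa$-steep, and that for some $\bar\theta$
\begin{equation}\label{pure}
|v(p_j)-\bar v|\le\eta,\qquad|\theta_j-\bar\theta+\bar v\rho j|\le\eta\rho j+o(1)\qquad(0\le j\le J).
\end{equation}
Then $\xi_+(\bar\theta,\bar s)-\xi_-(\bar\theta,\bar s)\le8\kappa\bar s$.
\end{Lemma}

\begin{proof}
We show that $(\xi_+-\bar\theta)/\bar s\le\bar v+4\kappa$. The inequality $(\xi_--\bar\theta)/\bar s\ge\bar v-4\kappa$ is proved in the same way, with the signs of phases and drifts reversed. Suppose that $(\xi_+-\bar\theta)/\bar s>\bar v+4\kappa$. We construct a front that starts to the right of the trajectory and runs into it.

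\emph{Step 1: the geometry.} Let $t_j$ be the time of $p_j$. By a \emph{state of level $j$ with phase $\theta$} we mean any state with time $t_j+\ell(\theta-\theta_j)$. By \eqref{increments}, one step leads from level $j$ to level $j-1$. For bounded $\theta$ and $\rho j$, the slow time of such a state is $\bar s+\rho j+o(1)$.

By \eqref{order}, we have $(\xi_-(\theta,\bar s)-\theta)/\bar s>\bar v+3\kappa$ for $\bar\theta<\theta\le\bar\theta+\eta$. By lower semicontinuity, there is $\omega>0$ such that
$$(\xi_-(\theta,s)-\theta)/s>\bar v+2\kappa\qquad\text{on }[\bar\theta+\eta/2,\bar\theta+\eta]\times[\bar s,\bar s+\omega].$$
We take $\omega<\liminf\rho J$ so small that $(|\bar v|+\kappa)\omega\le\eta/8$, and we put $\zeta:=\kappa\omega/20$. Lemma \ref{outer}(ii) and compactness give $v\ge\bar v+\kappa$ at the following states:
\begin{equation}\label{high}
\text{level }0,\ \ \theta\in[\bar\theta+\zeta,\bar\theta+\eta];\qquad\quad\text{levels }j\le\omega/\rho,\ \ \theta\in[\bar\theta+\eta/2,\bar\theta+\eta].
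\end{equation}
Define the position of the front by
$$\chi_j:=\bar\theta+2\zeta-(\bar v+\kappa/4)\rho j,$$
and let $j^*$ be the first index with $\chi_j-\theta_j\le7\nu/\kappa$. By \eqref{pure}, we have $\chi_0-\theta_0\to2\zeta$ and $\chi_j-\theta_j\le2\zeta-(\kappa/4-\eta)\rho j+o(1)$. Hence $j^*\ge1$ and $\rho j^*\le\omega/2+\rho$. For $j\le j^*$, both $\chi_j$ and $\theta_j$ are within $\eta/8$ of $\bar\theta$.

\emph{Step 2: the barrier.} Let $H(x):=1/(1+e^{-x})$ and
$$B_j(\theta):=\bar v-4\eta-\eta\rho j+\kappa H(x),\qquad x:=\kappa(\theta-\chi_j)/\nu.$$
We claim that, for $j\le j^*$,
\begin{equation}\label{claim}
v\ge B_j(\theta)\qquad\text{at all states of level $j$ with }\theta\in[\theta_j,\bar\theta+\eta].
\end{equation}
If $x\le-5$, then $B_j\le\bar v-3\eta$, while Lemma \ref{oleinik} gives $v\ge v(p_j)-\eta/4-o(1)\ge\bar v-2\eta$. At the states \eqref{high}, the claim holds because $B_j\le\bar v+\kappa$. These two cases cover $j=0$. We now use induction on $j$, and it remains to treat $j\ge1$, $x>-5$ and $\theta\le\bar\theta+\eta/2$.

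Since $j-1<j^*$ and $\rho=o(\nu)$, we have $\chi_j-\theta_{j-1}\ge6\nu/\kappa$, and so $\theta-\theta_{j-1}\ge(x+6)\nu/\kappa$. By \eqref{mom},
$$\PP(\theta+\Delta\theta<\theta_{j-1})\le C\exp\Big(-\frac{\gamma\sigma^2(x+6)}{\kappa\delta}\Big)=o\big(\rho B_j'(\theta)\big),$$
because $x+6\ge1$ and $\rho B_j'(\theta)\ge C^{-1}\delta^2e^{-(x+6)}$. Also, $\PP(\theta+\Delta\theta>\bar\theta+\eta)\le Ce^{-\gamma\ell\eta/2}=o(\rho)$. The induction hypothesis and $\EE\Delta v=o(\rho)$ therefore give
$$v\ge\EE B_{j-1}(\theta+\Delta\theta)-o(\rho)(1+B_j').$$
Now $B_{j-1}(\theta)=B_j(\theta-(\bar v+\kappa/4)\rho)+\eta\rho$. Moreover, $\nu B_j''=\kappa(1-2H)B_j'$ and $|B_j'''|\le\nu^{-2}B_j'$. The expansion used for \eqref{taylor} yields
$$v\ge B_j+\rho B_j'\Big[v-\bar v-\frac\kappa4+\frac\kappa2(1-2H)+o(1)\Big]+\eta\rho-o(\rho).$$
Put $e:=v-B_j$. Then $v-\bar v\ge e-5\eta+\kappa H$, so the bracket is at least $e+\kappa/5+o(1)$. Hence $e\ge\rho B_j'e$. Since $\rho B_j'=O(\delta^2)$, we get $e\ge0$, which proves \eqref{claim}.

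\emph{Step 3: the contradiction.} Take $j=j^*$ and $\theta=\theta_j+7\nu/\kappa\ge\chi_j$. By \eqref{claim}, at this phase
$$v\ge\bar v-5\eta+\kappa/2\ge v(p_j)+\kappa/4.$$
Thus $p_{j^*}$ is $\kappa$-steep, contrary to the assumption.
\end{proof}

\section{Asymptotic consensus value}\label{cons}

We can now state and prove the main result.

\begin{Theorem}\label{main}
Fix $d,N,M,k,h$ and the continuous functions $X_i,Y_j$. Let $\psi,\psi^*,\phi,\phi^*$ be positive and locally Lipschitz, and assume that the lag \eqref{lag} is differentiable at the origin. Let $x_\infty$ be the consensus value of \eqref{model}, \eqref{init}, and let $\delta\to0$ and $\tau\to\infty$.
\begin{itemize}
\item[(a)] If $\delta\tau\to\lambda\in[0,\infty)$, then $x_\infty/\delta\to G(\lambda)$.
\item[(b)] If $\delta\tau\to\infty$, then every limit point $z$ of $x_\infty/\delta$ satisfies
$$z\in\conv\bigcup_{\theta:\,V(\theta)=\min V}u[\theta],\qquad\langle g,z\rangle=\langle g,\bar u\rangle.$$
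\item[(c)] Assume that $V$ has a unique minimum point $\theta^*$ modulo $2$, and that $u$ is continuous at $\theta^*$. Then
$$x_\infty=\delta\,G(\delta\tau)+o(\delta),$$
with no relation required between $\delta$ and $\tau$. In particular, $x_\infty/\delta\to u(\theta^*)$ if $\delta\tau\to\infty$, and
$$\lim_{\delta\to0}\,\limsup_{\tau\to\infty}\big|x_\infty/\delta-u(\theta^*)\big|=0.$$
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Step 1: reduction to a finite slow time.} Fix $A\ge4$, and let $T$ be the time whose slow time is $A$. By Lemma \ref{slow} with $r=0$, each opinion held during $[T-\tau,T]$ equals $\delta Z(p)+o(\delta)$ for a state $p$ with slow time $A+o(1)$. By Lemma \ref{hull}, $x_\infty\in\mathcal C(T)$. So, if a closed convex set contains all limit points of $Z(p)$ for all such states, it contains all limit points of $x_\infty/\delta$. Passing to subsequences, we may assume that $Z(p)$ converges and that the phase of $p$ tends to some $\bar\theta\in[0,2]$.

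\emph{Step 2: proof of (a).} By Lemma \ref{outer}(i), $Z(p)\to\int u\,d\Gamma^{w_0,\nu_\infty}_{\bar\theta,A}$. We have $\mu/\nu_\infty=\lambda/\sigma^2$. Completing the square, we see that the density of this measure is proportional to $e^{-\lambda V/\sigma^2}$ times a Gaussian of variance $\nu_\infty A$. As $A\to\infty$, the $2$-periodization of this Gaussian tends to a constant, uniformly in its argument and in its mean. The integral therefore tends to $G(\lambda)$, uniformly in $\bar\theta$. By Step 1, this proves (a).

\emph{Step 3: the maximum points for $\lambda=\infty$.} Here $\mu=1$, and $\xi_\pm(\theta,s)$ minimize
$$V(\xi)+\frac{(\xi-\theta+s\langle g,\bar u\rangle)^2}{2s}.$$
Since $V$ is $2$-periodic,
\begin{equation}\label{near}
|\xi_\pm-\theta+s\langle g,\bar u\rangle|\le1,\qquad V(\xi_\pm)\le\min V+\frac1{2s}.
\end{equation}
The first inequality and Lemma \ref{outer}(ii) give $|\langle g,\lim Z(p)-\bar u\rangle|\le1/A$. Since $A$ is arbitrary, the second claim of (b) follows. For the first claim, define
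$$\mathcal K_A:=\conv\bigcup\Big\{u[\xi]:\ \dist\big(\xi,\{V\le\min V+1/A\}\big)\le1/A\Big\}.$$
These compact convex sets decrease, as $A\to\infty$, to the convex hull in (b). It is therefore enough to prove that $\lim Z(p)\in\mathcal K_A$.

\emph{Step 4: the chain leaves the shocks.} Put $\kappa=1/(8A^2)$ and $\eta=\kappa/100$, and take $\beta$ from Lemma \ref{steep}. Fix an integer $K$, and put $J=\lfloor1/(2K\rho)\rfloor$. Run the chain from $p$ for $K$ blocks of $2J$ steps each. The slow time stays above $2$.

By \eqref{mom}, the drift $v$ differs uniformly by $o(1)$ from a bounded martingale. On at least one block, the expected quadratic variation of this martingale is at most $C/K$. Along a subsequence, we may take the same block for all members. Let $p^\dagger$ be the state in the middle of this block. Let $\mathcal E$ be the event on which the following three properties hold.
\begin{itemize}
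\item[1.] During the first half of the block, $v$ stays within $\eta/2$ of its value at the start of the block.
\item[2.] During the first half of the block, no $\kappa$-steep state is visited.
\item[3.] The martingale part of the phase stays below $\nu^{1/4}$ in absolute value during all $K$ blocks.
\end{itemize}
By Doob's inequality, the first property fails with probability at most $C/(K\eta^2)+o(1)$. The third fails with probability $o(1)$, since that martingale has variance $O(\nu)$. For the second, apply Lemma \ref{steep} at the first visit to a steep state in the half block. The next $\lceil\delta^{-2}\rceil=o(J)$ steps lie in the block, and they contribute at least $\beta-o(1)$ to the conditional expectation of the quadratic variation. So the second property fails with probability at most $C/(K\beta)+o(1)$. Altogether,
$$\PP(\mathcal E)\ge1-C_A/K-o(1),$$
where $C_A$ does not depend on $K$.

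Choose any trajectory in $\mathcal E$ for each member of the sequence. Along a further subsequence, the drift at the start of the block tends to some $\bar v$, and the phase and slow time of $p^\dagger$ tend to some $(\theta^\dagger,s^\dagger)$ with $A-1\le s^\dagger\le A$. By \eqref{mom} and properties 1--3, the first half of the block satisfies the assumptions of Lemma \ref{noshock}, with $p_0=p^\dagger$. Hence
$$\xi_+(\theta^\dagger,s^\dagger)-\xi_-(\theta^\dagger,s^\dagger)\le8\kappa A=1/A.$$
By \eqref{near} and Lemma \ref{outer}(ii), all limit points of $Z(p^\dagger)$ lie in $\mathcal K_A$. Since the trajectories were arbitrary, $\dist(Z(p^\dagger),\mathcal K_A)\to0$ uniformly on $\mathcal E$. Finally, $Z(p)=\EE Z(p^\dagger)+o(1)$ and $\mathcal K_A$ is convex, so
$$\dist\big(\lim Z(p),\mathcal K_A\big)\le2C_A/K.$$
Letting $K\to\infty$ completes the proof of (b).

\emph{Step 5: proof of (c).} Under the assumptions of (c), $G$ extends continuously to $[0,\infty]$, with $G(\infty)=u(\theta^*)$. Every sequence has a subsequence along which $\delta\tau$ converges in $[0,\infty]$, and then (a) or (b) gives $x_\infty/\delta-G(\delta\tau)\to0$.
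\end{proof}

\begin{Remark}\rm
Since $V'e^{-\lambda V/\sigma^2}$ has zero mean, $\langle g,G(\lambda)\rangle=\langle g,\bar u\rangle$ for every $\lambda$. The component along $g$ is thus averaged in the usual way, and it decides which instants of the history count for the other components. For $d=1$ we always have $G\equiv\bar u$, so the effect requires opinions on at least two topics.
\end{Remark}

\section{Examples and application to ecology}\label{appl}

We first consider influence functions that are constant on the diagonal. This includes all functions of the distance, and in particular those used for the first two figures of \cite{CP}. In this case the linear formula (compare \cite{Atay13,Atay16}) is accurate for small data, uniformly in the delay and in the numbers of agents. Let $\bar x$ be the mean of the $x_i(0)$, with weight $N+h-1$ for leaders and $N-1$ for the others. Define $\bar y$ in the same way, with weights $M+k-1$ and $M-1$.

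\begin{Proposition}\label{linear}
Assume that the four influence functions are positive, locally Lipschitz and constant on the diagonal. There are $\delta_0,C>0$, depending only on these functions, such that for all $N,M,k,h,\tau$ and all continuous initial data bounded by $\delta\le\delta_0$,
$$\Big|x_\infty-\frac1{c_X+c_Y+2\tau}\Big[c_X\bar x+c_Y\bar y+\int_{-\tau}^0\Big(\frac1k\sum_{i=1}^kx_i(t)+\frac1h\sum_{j=1}^hy_j(t)\Big)dt\Big]\Big|\le C\delta^2.$$
\end{Proposition}

\begin{proof}
Let $\pi_a$ be the weight just assigned to the agent $a$, divided by $kh\phi(0,0)$ in the first population and by $kh\phi^*(0,0)$ in the second. The sums of the $\pi_a$ over the two populations are $c_X$ and $c_Y$. The numbers $Q_{ab}:=\pi_aq^0_{ab}$ are symmetric, and they equal $1/(kh)$ between leaders of different populations. For a smooth function $f$, put
$$E_f(t):=\sum_a\pi_af(z_a(t))+\sum_{a\ne b}Q_{ab}\int_{t-\tau_{ab}}^tf(z_b(r))\,dr.$$
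With $D_{ab}:=z_b(t-\tau_{ab})-z_a(t)$, the symmetry of $Q$ gives
\begin{equation}\label{energy}
E_f'=\sum_{a\ne b}\Big[\pi_aq_{ab}\,f'(z_a)D_{ab}-Q_{ab}\big(f(z_a+D_{ab})-f(z_a)\big)\Big].
\end{equation}
By assumption, $\pi_aq_{ab}=Q_{ab}(1+O(|D_{ab}|))$. Let $\mathcal D:=\sum Q_{ab}|D_{ab}|^2$. For $f(z)=|z|^2$ we get $E_f'\le-(1-C\delta)\mathcal D$, and hence $\int_0^\infty\mathcal D\,dt\le2\delta^2L$ for small $\delta$. For $f(z)=z$ we get $|E_f'|\le C\mathcal D$. In this case $E_f(t)\to Lx_\infty$, and $E_f(0)$ is the square bracket in the statement.
\end{proof}

If $\psi,\psi^*$ are moreover symmetric and $\phi\equiv K_1$, $\phi^*\equiv K_2$, then \eqref{energy} vanishes for $f(z)=z$, and the formula is exact for data of any size. For two populations that are each unanimous and constant on $[-\tau,0]$, the weights in the consensus are then proportional to
$$\frac{N(N-1)+kh}{K_1}+kh\tau\qquad\text{and}\qquad\frac{M(M-1)+kh}{K_2}+kh\tau.$$
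This agrees with the observation in \cite{CP} that the larger or less receptive population prevails. It also shows that a long delay removes this advantage and leads to an even compromise.

The outcome is different when the receptivity of the leaders depends on their position.

\begin{Corollary}\label{minority}
In the setting of Theorem \ref{main}, assume $d\ge2$ and $g\ne0$. Let $z^*\perp g$ and $\kappa>0$ satisfy $|z^*|+\kappa\le1$, and put $b(\theta):=-\kappa\sin(2\pi\theta)\,g/|g|$. Let $\delta\to0$ and $\delta\tau\to\infty$.
\begin{itemize}
\item[(i)] If $X_i\equiv0$ and $Y_j=z^*+b$ for all leaders, then $x_\infty/\delta\to z^*$.
\item[(ii)] If $X_i=b$ and $Y_j\equiv z^*$ for all leaders, then $x_\infty/\delta\to0$.
\end{itemize}
In both cases the linearized system gives the limit $z^*/2$.
\end{Corollary}

\begin{proof}
In both cases $\bar u=z^*/2$. In case (i), $V$ vanishes on $[-1,0]$ and equals $-\kappa|g|(1-\cos2\pi\theta)/(2\pi)$ on $[0,1]$. Thus $\theta^*=1/2$ and $u(\theta^*)=z^*$. In case (ii) the two intervals are exchanged, so $\theta^*=-1/2$ and $u(\theta^*)=0$. We conclude by Theorem \ref{main}(c).
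\end{proof}

The number $\kappa$ can be arbitrarily small, and we may take $M=2$ with any $N$. So two initial data at distance $\kappa\delta$ lead to consensus values at distance $(|z^*|+o(1))\delta$. As another example, take $d=2$, $g=(0,|g|)\ne0$ and $u(\theta)=(\cos\pi\theta,\sin\pi\theta)$, with equal histories for the leaders of each population. Then $\theta^*=0$, and $x_\infty/\delta\to(1,0)$ as $\delta\to0$ and $\delta\tau\to\infty$. The limit is an extreme point of the rescaled initial convex hull.

In the ecological reading proposed in \cite{CP}, let the second population be a small scientific community. Let the first coordinate measure openness to outside advice, for instance through $\phi(x,y)=\phi^*(x,y)=2+\tanh x^{(1)}$, and let the second measure support for an emissions target. Then $g$ points along the first axis. In the regime of Corollary \ref{minority}, the community obtains its own target, to leading order, without ever overstating it and without strengthening any coupling. It suffices that its leaders go through one small oscillation on the first topic while the other leaders keep still. Within the model, the timing of statements is therefore a control in its own right.

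Several questions remain open. We have not treated data of large amplitude, or populations whose sizes grow with the delay in Theorem \ref{main}. When $V$ has several minimum points, part (b) of the theorem does not say how the weight is shared among them. Finally, we do not know whether, for a fixed small $\delta$, the distance from $x_\infty$ to the curve $\delta u$ tends to zero exactly as $\tau\to\infty$; under the assumptions of part (c), we have shown that it is asymptotically at most $o(\delta)$.

\end{document}
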